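# A Short Proof of Sure Screening for Sparse Weighted Expectile Regression under a Sparse Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the sure screening theorem of Wu, Han and Wang for sparse robust weighted expectile regression (SRoWER). We keep their bounded design and their rates for dimension, sparsity and signal. We also assume what their proof uses without stating it: non-random weights bounded away from zero, and a lower bound on sparse eigenvalues. The argument consists of one quadratic bound for the loss and one for the log-sum-exp function, and it needs only bounded error variances. A short extension covers data-dependent weights that are bounded below, given a centering condition and a rate for the pilot estimator. Additional conditions cannot be avoided: the printed statement is vacuous with its own normalization of the weights, and false once the normalization is corrected.

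**Keywords:** expectile regression; feature screening; Nemirovski's inequality; sparse eigenvalue; ultra-high dimensional data

**MSC:** 62J05; 62J07; 62F12

## 1. Introduction

When covariates far outnumber observations, one often begins by discarding most of them. Such a step has the sure screening property [1] if it keeps every active covariate with probability tending to one. Marginal rankings ignore dependence among the covariates, which has led to screening by a joint fit of restricted size. This approach has been analyzed for likelihoods [2] and for least squares [3,4]. Wu, Han and Wang [5] combined it with expectile regression [6,7] and with weights derived from the $L_2E$ criterion [8]. Their main result, Theorem 2 of [5], is the sure screening property of the resulting SRoWER estimator.

The proof in [5] follows the scheme of [2]. It enlarges each under-fitted model, studies the loss on a small sphere, applies a sub-Gaussian tail bound, sums over submodels, and leaves the sphere by convexity. A shorter route is the basic inequality, which compares the estimator directly with the true parameter [9]. The closest result of this type is Theorem 3 of Jain, Tewari and Kar [10], and related support recovery results appear in [11,12]. Completing that route in the usual way takes three further steps: showing that the expectile score is sub-Gaussian, applying Hoeffding's inequality, and taking a union bound over coordinates.

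We retain the basic inequality and replace these three steps by one Taylor expansion. Neither device is new. The expansion proves a form of Nemirovski's inequality by the known smooth-potential method [13], using the standard log-sum-exp smoothing [14]. Lounici [15] used Nemirovski's inequality to analyze the LASSO with finite-variance errors. The contributions of this paper are the following. (1) For non-random weights bounded below, a bounded design and a sparse eigenvalue condition, we prove sure screening in the full range of rates of [5]. The proof uses no tail estimate and no union bound, and bounded variances replace sub-Gaussianity. (2) We extend the proof to the data-dependent SRoWER weights, provided they are bounded below, the weighted score is nearly centered, and the pilot is accurate enough. (3) We show by examples that neither the eigenvalue condition nor, for data-dependent weights, the centering condition can be deleted. Thus what we prove is a corrected form of the theorem of [5].

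Section 2 fixes the notation. Section 3 discusses the conditions and states the results, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model and Method

### 2.1. The SRoWER Estimator

Fix $\tau\in(0,1)$, and put $\rho(t)=|\tau-I(t\le0)|\,t^2$, $\psi=\rho'$ and $\underline c=\min(\tau,1-\tau)$. The function $\psi$ is 2-Lipschitz and $\psi(0)=0$. Consider the model
$$y_i=x_i^T\beta^*+\varepsilon_i,\qquad i=1,\dots,n,$$
with a fixed design $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times p}$. The errors are independent and have $\tau$-expectile zero, that is, $\mathbb E\psi(\varepsilon_i)=0$. Let $\mathcal M^*$ be the support of $\beta^*$, $\mathcal M_c^*$ its complement, and $k_0$ its size. We assume $k_0\ge1$, since otherwise there is nothing to prove, and write $q=\min_{j\in\mathcal M^*}|\beta_j^*|$.

For weights $w_i\in(0,1]$, define
$$D_n(\beta)=\sum_{i=1}^n w_i\,\rho(y_i-x_i^T\beta).\tag{1}$$
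SRoWER computes the weights from a pilot estimator $\tilde\beta$:
$$w_i=\exp\{-\rho(y_i-x_i^T\tilde\beta)\}.\tag{2}$$
For $k\ge k_0$, the screened model $\widehat{\mathcal M}$ is the support of any
$$\hat\beta\in\arg\min\{D_n(\beta):\|\beta\|_0\le k\}.\tag{3}$$
In [5] the weights are normalized to $\pi_i=w_i/\sum_l w_l$, which does not change (3).

### 2.2. Curvature of the Loss

Let $S=-\nabla D_n(\beta^*)=\sum_i w_i\psi(\varepsilon_i)x_i$ be the score, and let
$$R_n(\delta)=2\{D_n(\beta^*+\delta)-D_n(\beta^*)+S^T\delta\}.$$
The following bounds are known [7]. We include their short proof.

**Proposition 1.** *For all nonnegative weights and all $\delta\in\mathbb R^p$,*
$$\underline c\sum_{i=1}^n w_i(x_i^T\delta)^2\le\tfrac12R_n(\delta)\le\sum_{i=1}^n w_i(x_i^T\delta)^2.\tag{4}$$

## 3. Sure Screening Property

### 3.1. The Conditions

Theorem 2 of [5] asserts that $\mathbb P\{\mathcal M^*\subset\widehat{\mathcal M}\}\to1$ when $2\eta_1+\eta_2<1-\alpha$, the weights are bounded below, and the following conditions hold. All constants are independent of $n$.

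- **(A1)** $\log p=O(n^\alpha)$, where $0\le\alpha<1$.
- **(A2)** $q\ge c_1n^{-\eta_1}$ and $k_0\le k\le c_2n^{\eta_2}$, where $c_1,c_2>0$ and $\eta_1,\eta_2\ge0$.
- **(A3)** $|x_{ij}|\le\eta_3$ for all $i,j$.
- **(A4)** The errors are i.i.d. and sub-Gaussian.
- **(A5)** For some $v>0$ and all large $n$, $R_n(\delta)\ge vn\|\delta_{\mathcal M^*}\|_2^2$ whenever $\|\delta_{\mathcal M_c^*}\|_1\le3\|\delta_{\mathcal M^*}\|_1$.

Three points about this statement have to be settled.

*Normalization.* Suppose the weights sum to one, as the $\pi_i$ do. Take $\delta$ to be the $j$-th unit vector, with $j\in\mathcal M^*$. Then (4) and (A3) give $R_n(\delta)\le2\eta_3^2$, which contradicts (A5) for large $n$. The literal statement is therefore true only because its hypotheses cannot be met. We read (A5) and the lower bound on the weights on the scale of (1).

*Eigenvalues.* The proof in [5] does not use (A5). It works with the extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ of $X_{\mathcal M'}^TX_{\mathcal M'}$, where $\mathcal M'=\mathcal M\cup\mathcal M^*$ and $\mathcal M$ is under-fitted. To reach its bound $\exp(-bn^{1-2\eta_1})$, it needs $\underline\pi^2\lambda_{\min}^2/\lambda_{\max}\ge\kappa n$ for a constant $\kappa>0$, where $\underline\pi\le1$ is the lower bound on the weights. This forces $\lambda_{\min}\ge\kappa n$. Since $\lambda_{\min}\le n\eta_3^2$, it also keeps $\underline\pi$ away from zero. We state the eigenvalue requirement explicitly.

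- **(E)** For some $\kappa>0$, $\|X\delta\|_2^2\ge\kappa n\|\delta\|_2^2$ whenever $\delta$ is supported on $\mathcal M\cup\mathcal M^*$, with $|\mathcal M|\le k$ and $\mathcal M^*\not\subset\mathcal M$.

*Randomness of the weights.* The proof in [5] applies Hoeffding's inequality with the weights as fixed coefficients, although the weights (2) depend on the errors. We treat fixed weights in Section 3.2 and the weights (2) in Section 3.3.

### 3.2. The Main Result

Each hypothesis of the next theorem is either assumed in [5] or required by the proof given there.

**Theorem 1.** *Let the weights be non-random with $0<\underline w\le w_i\le1$, and let $\mathbb E\varepsilon_i^2\le\sigma^2$ for all $i$. Under (A3) and (E),*
$$\mathbb P\{\mathcal M^*\not\subset\widehat{\mathcal M}\}\le\frac{4\sigma\eta_3}{\underline c\,\underline w\,\kappa\,q}\sqrt{\frac{k\log(2p)}{n}}.\tag{5}$$
*If, in addition, $\sigma$ and $\underline w$ do not depend on $n$, and (A1) and (A2) hold with $2\eta_1+\eta_2<1-\alpha$, then*
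$$\mathbb P\{\mathcal M^*\subset\widehat{\mathcal M}\}\to1\quad\text{as }n\to\infty.$$

Condition (A4) implies the variance bound. Neither (A5) nor an upper eigenvalue bound is needed. The errors may be heteroscedastic, and they may follow the Gumbel and $t_3$ laws simulated in [5], which violate (A4). In exchange for the weaker tail assumption, (5) decays polynomially rather than exponentially.

### 3.3. Estimated Weights

With the weights (2) and an exact pilot, the $i$-th term of the score is $\phi(\varepsilon_i)x_i$, where $\phi=e^{-\rho}\psi$. For i.i.d. errors put $\mu=\mathbb E\phi(\varepsilon_1)$. A zero expectile does not imply $\mu=0$, so we need a centering condition.

- **(C)** $|\mu|\,\big\|\sum_i x_i\big\|_\infty=O\big(\sqrt{n\log(2p)}\big)$.

This holds if the columns of $X$ are centered. It also holds if $\tau=1/2$ and the errors are symmetric.

**Theorem 2.** *Let the errors be i.i.d., and assume (A1)–(A3), (E) and (C), with $2\eta_1+\eta_2<1-\alpha$. Let the weights be given by (2), with $\mathbb P\{\min_iw_i\ge\underline w\}\to1$ for a constant $\underline w>0$. If*
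$$\|X(\tilde\beta-\beta^*)\|_2=o_P(n^{1/2-\eta_1}),\tag{6}$$
*then $\mathbb P\{\mathcal M^*\subset\widehat{\mathcal M}\}\to1$.*

The pilot may be computed from the same sample. The lower bound on the weights is the standing assumption of [5]. For the weights (2) it is restrictive, because it requires uniformly bounded pilot residuals.

The pilot in [5] is a LASSO with loss $D_n$, which itself depends on the pilot. Unit weights remove this circularity. The standard LASSO argument [7,16] then gives (6), and this is the only place where we need (A5).

**Proposition 2.** *Assume (A1)–(A5), and let*
$$\tilde\beta\in\arg\min_\beta\Big\{\sum_{i=1}^n\rho(y_i-x_i^T\beta)+n\lambda\|\beta\|_1\Big\},$$
*where $\lambda n^{(1-\alpha)/2}\to\infty$ and $\lambda n^{\eta_1+\eta_2/2}\to0$. Then (6) holds.*

Such a $\lambda$ exists exactly when $2\eta_1+\eta_2<1-\alpha$.

## 4. Counterexamples

In both examples $\tau=1/2$, $k=k_0=1$ and $\mathcal M^*=\{1\}$. Thus $\rho(t)=t^2/2$ and $R_n(\delta)=\sum_iw_i(x_i^T\delta)^2$. Conditions (A1)–(A4) hold with $\alpha=\eta_1=\eta_2=0$.

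**Example 1** (Condition (A5) cannot replace (E)). Let $\beta^*=(2,0,0)^T$, let $\varepsilon_i=\pm1$ with equal probabilities, and take
$$x_1=(0,\tfrac1{18},-\tfrac1{18})^T,\qquad x_i=(1,\tfrac16,\tfrac16)^T\quad(i\ge2).$$
If $|\delta_2|+|\delta_3|\le3|\delta_1|$, then $|x_i^T\delta|\ge|\delta_1|/2$ for $i\ge2$. Hence $R_n(\delta)\ge\underline w(n-1)\delta_1^2/4$, and (A5) holds for any weights bounded below by $\underline w$. Condition (C) holds because $\mu=0$.

Since $y_i\in\{1,3\}$ for $i\ge2$, the best vector of the form $(b,0,0)^T$ has $b\in[1,3]$. Its first residual is $\varepsilon_1$. The vectors $(0,6b,0)^T$ and $(0,0,6b)^T$ leave all other residuals unchanged. One of them replaces the first residual by $(1-b/3)\varepsilon_1$, and so has strictly smaller loss. Therefore $1\notin\widehat{\mathcal M}$ for every sample and all positive weights, fixed or estimated.

A related example, in which best subset selection fails although the LASSO succeeds, appears in Remark 2.3 of [4].

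**Example 2** (Condition (C) cannot be deleted). Let $\beta^*=(1/2,0)^T$ and $x_i=((-1)^i,1)^T$. Let $\varepsilon_i$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Use the weights (2) with the exact pilot $\tilde\beta=\beta^*$, so that $w_i=e^{-\varepsilon_i^2/2}\ge e^{-2}$. The eigenvalues of $X^TX$ are at least $n-1$, so (A5) and (E) both hold.

Fitting column $j$ alone lowers the loss from $D_n(0)$ by $(\sum_iw_ix_{ij}y_i)^2/(2\sum_iw_i)$. By the law of large numbers, in probability,
$$\frac1n\sum_iw_ix_{i1}y_i\to\frac{2e^{-1/2}+e^{-2}}6\approx0.225,\qquad
\frac1n\sum_iw_ix_{i2}y_i\to\frac{2(e^{-2}-e^{-1/2})}3\approx-0.314.$$
Hence $\mathbb P\{\widehat{\mathcal M}=\{2\}\}\to1$. The same limits hold for every consistent pilot, since then $\max_i|w_i-e^{-\varepsilon_i^2/2}|\to0$ in probability.

## 5. Conclusions

If the fit omits an active covariate, a lower quadratic bound for the loss forces some coordinate of the score to be large. An upper quadratic bound for log-sum-exp shows that this is unlikely. These two steps prove the sure screening theorem of [5] for a bounded design, under the fixed weights and sparse eigenvalue bound that its original proof requires. One further decomposition handles estimated weights that are bounded below, under (C) and (6). We have not treated estimated weights that approach zero, nor the separate result of [5] on the hard-thresholding iterates.

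## Appendix A

**Proof of Proposition 1.** Both $\rho(t)-\underline ct^2$ and $t^2-\rho(t)$ have the form $a\max(t,0)^2+a'\min(t,0)^2$ with $a,a'\ge0$. They are therefore convex and lie above their tangents, which gives
$$\underline ch^2\le\rho(e-h)-\rho(e)+\psi(e)h\le h^2\qquad(e,h\in\mathbb R).$$
Take $e=\varepsilon_i$ and $h=x_i^T\delta$, multiply by $w_i$, and sum over $i$. □

The only probabilistic tool is the following form of Nemirovski's inequality.

**Lemma A1.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^p$ with $\sum_i\mathbb E\|\xi_i\|_\infty^2\le V$, where $0<V<\infty$. Then $\mathbb E\|\sum_i\xi_i\|_\infty\le\sqrt{2V\log(2p)}$.*

**Proof of Lemma A1.** Let $F(z)=\log\sum_j(e^{z_j}+e^{-z_j})$, so that $F(z)\ge\|z\|_\infty$ and $F(0)=\log(2p)$. The second derivative of $s\mapsto F(z+sh)$ is the variance of a variable taking the values $\pm h_j$ with probabilities proportional to $e^{\pm(z_j+sh_j)}$. It is thus at most $\|h\|_\infty^2$, and Taylor's formula gives
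$$F(z+h)\le F(z)+\nabla F(z)^Th+\tfrac12\|h\|_\infty^2.$$
For $t>0$, apply this with $z=t(\xi_1+\dots+\xi_{i-1})$ and $h=t\xi_i$. The linear term has mean zero, because $\nabla F(z)$ is bounded and independent of $\xi_i$. Taking expectations and summing over $i$ yields
$$t\,\mathbb E\Big\|\sum_i\xi_i\Big\|_\infty\le\log(2p)+\tfrac12t^2V.$$
Choose $t=\sqrt{2\log(2p)/V}$. □

**Proof of Theorem 1.** Suppose that $\mathcal M^*\not\subset\widehat{\mathcal M}$, and put $\delta=\hat\beta-\beta^*$. Then $\|\delta\|_2\ge q$, $\|\delta\|_0\le2k$, and (E) applies to $\delta$. Since $\beta^*$ is feasible in (3), $D_n(\hat\beta)\le D_n(\beta^*)$, that is, $\frac12R_n(\delta)\le S^T\delta$. By (E) and (4),
$$\underline c\,\underline w\,\kappa n\|\delta\|_2^2\le\underline c\,\underline w\|X\delta\|_2^2\le S^T\delta\le\sqrt{2k}\,\|S\|_\infty\|\delta\|_2.\tag{7}$$
Hence failure of screening implies $\|S\|_\infty\ge\underline c\,\underline w\,\kappa nq/\sqrt{2k}$.

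The summands $w_i\psi(\varepsilon_i)x_i$ of $S$ are independent and centered, with sup-norm at most $2\eta_3|\varepsilon_i|$. Lemma A1 gives $\mathbb E\|S\|_\infty\le2\sigma\eta_3\sqrt{2n\log(2p)}$, and Markov's inequality gives (5). Under (A1) and (A2), the right side of (5) is $O(n^{(2\eta_1+\eta_2+\alpha-1)/2})=o(1)$. □

This completes the proof of the main result. The remaining proofs concern estimated weights only.

**Proof of Theorem 2.** On each half-line, $\phi(t)=2ate^{-at^2}$ with $a\in\{\tau,1-\tau\}$. Thus $|\phi|\le\sqrt{2a/e}<1$ and $|\phi'(t)|=2a|1-2at^2|e^{-at^2}\le2$. As $\phi$ is continuous at zero, it is 2-Lipschitz.

Put $h=X(\tilde\beta-\beta^*)$ and $r_i=\varepsilon_i-h_i$. Since $w_i\psi(r_i)=\phi(r_i)$,
$$b_i:=w_i\psi(\varepsilon_i)-\phi(\varepsilon_i)=w_i\{\psi(\varepsilon_i)-\psi(r_i)\}+\{\phi(r_i)-\phi(\varepsilon_i)\}.$$
Therefore $S=Z+X^Tb$, where $Z=\sum_i\phi(\varepsilon_i)x_i$ and $\|b\|_2\le4\|h\|_2$. Lemma A1, applied to $\{\phi(\varepsilon_i)-\mu\}x_i$, and Condition (C) give $\|Z\|_\infty=O_P(\sqrt{n\log(2p)})$.

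Suppose that $\min_iw_i\ge\underline w$ and $\mathcal M^*\not\subset\widehat{\mathcal M}$, and put $\delta=\hat\beta-\beta^*$. The middle inequality of (7) is deterministic, so
$$\underline c\,\underline w\|X\delta\|_2^2\le\sqrt{2k}\,\|Z\|_\infty\|\delta\|_2+4\|h\|_2\|X\delta\|_2.$$
Divide by $\|X\delta\|_2$ and use $\|X\delta\|_2\ge\sqrt{\kappa n}\,\|\delta\|_2\ge\sqrt{\kappa n}\,q$ to obtain
$$\underline c\,\underline w\sqrt{\kappa n}\,q\le\sqrt{\frac{2k}{\kappa n}}\,\|Z\|_\infty+4\|h\|_2.$$
The left side is at least a positive constant times $n^{1/2-\eta_1}$. The right side is $O_P(n^{(\eta_2+\alpha)/2})+o_P(n^{1/2-\eta_1})=o_P(n^{1/2-\eta_1})$. The probability of this inequality therefore tends to zero. □

**Proof of Proposition 2.** Put $d=\tilde\beta-\beta^*$ and $S_1=\sum_i\psi(\varepsilon_i)x_i$. By Lemma A1, $\|S_1\|_\infty=O_P(n^{(1+\alpha)/2})=o_P(n\lambda)$, so $\|S_1\|_\infty\le n\lambda/2$ with probability tending to one. On this event, (4) with unit weights and the minimality of $\tilde\beta$ give
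$$\underline c\|Xd\|_2^2\le S_1^Td+n\lambda(\|\beta^*\|_1-\|\tilde\beta\|_1)\le\frac{n\lambda}2\big(3\|d_{\mathcal M^*}\|_1-\|d_{\mathcal M_c^*}\|_1\big).\tag{8}$$
The last expression is thus nonnegative, so (A5) applies to $d$. With (4) and $w_i\le1$, it gives $vn\|d_{\mathcal M^*}\|_2^2\le2\|Xd\|_2^2$. Hence $\|d_{\mathcal M^*}\|_1\le\sqrt{2k/(vn)}\,\|Xd\|_2$. Substituting this in (8) yields
$$\|Xd\|_2\le\frac{3\lambda}{2\underline c}\sqrt{\frac{2nk}{v}}=o(n^{1/2-\eta_1}).\qquad\square$$
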